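# Topological conjugacy of north–south inner mappings is a complete orbit equivalence relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider inner mappings of the sphere whose only nonwandering points are a sink and a source. For each degree $d\ge2$ we assign such a mapping $f_C$ to every nonempty compact metric space $C$, so that $f_C$ and $f_{C'}$ are topologically conjugate exactly when $C$ and $C'$ are homeomorphic. On the wandering cylinder the mappings are smooth and arbitrarily $C^\infty$-close to one product mapping. It follows that every orbit equivalence relation of a Polish group is Borel reducible to their conjugacy.

**Keywords:** inner mappings, topological conjugacy, wandering set, Borel reducibility

**UDC** 517.938.5

A self-map of the sphere $S^2$ is *inner* if it is continuous, open, onto and finite-to-one. We call it *north–south* if its nonwandering set consists of two fixed points, a sink and a source.

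Orientation-preserving homeomorphisms of this kind are all conjugate to $z\mapsto2z$; see [3, 4]. Vlasenko [16] found that degree two already gives infinitely many conjugacy classes. His examples are products of a translation with a circle covering, and the periods of certain strips distinguish them. Iglesias, Portela, Rovella and Xavier [9] classified circle coverings and studied conjugacy and semiconjugacy for coverings of the open annulus.

This leaves the question of what a complete classification of north–south inner mappings would involve. We determine its exact complexity. The problem is equivalent to classifying all compact metric spaces up to homeomorphism, and this is so already near the simplest example of [16].

Write $S^2=(\mathbb R\times\mathbb T)\cup\{\pm\infty\}$, where $\mathbb T=\mathbb R/\mathbb Z$. Let $\Psi$ be a $C^\infty$ covering of $\mathbb T$ of degree $d\ge2$ that is the identity on a closed arc $J$ and satisfies $\Psi'>1$ outside $J$. Put
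$$\Phi(r,\varphi)=(r+1,\Psi(\varphi)).$$
Let $Q=[0,1]^{\mathbb N}$, and let $\mathcal K$ be the space of nonempty closed subsets of the face $\{q_1=0\}$, with the Hausdorff metric. Every nonempty compact metric space is homeomorphic to a member of $\mathcal K$.

**Theorem 1.** *Let $\mathcal V$ be a neighbourhood of $\Phi$ in the topology of uniform $C^\infty$ convergence on the cylinder. There is a continuous map $C\mapsto f_C$ from $\mathcal K$ to $\mathcal V$ such that every $f_C$ extends to a north–south inner mapping of $S^2$ of degree $d$, and the following conditions are equivalent:*

1. *$C$ and $C'$ are homeomorphic;*
2. *$f_C$ and $f_{C'}$ are topologically conjugate on $S^2$;*
3. *their restrictions to the wandering set $\mathbb R\times\mathbb T$ are topologically conjugate.*

No smoothness is asserted at the poles. Conjugacy of continuous self-maps of $S^2$ is the orbit equivalence relation of the Polish group $\operatorname{Homeo}(S^2)$. Zielinski's theorem, recalled below, therefore gives the following.

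**Corollary 1.** *Topological conjugacy on the compact family $\{f_C\}$ is Borel bireducible with the complete orbit equivalence relation. In particular, it is not Borel and has no Borel classification by countable structures. For every compact metric space, conjugacy of all its continuous self-maps is Borel reducible to it.*

The closest results known to me concern invertible maps. Hjorth [8] proved that homeomorphisms of the square cannot be classified by countable structures. Foreman and Gorodetski [5] obtained non-classification results for diffeomorphisms, and Peng [13] extended Hjorth's conclusion to diffeomorphisms in dimension at least two. These results are lower bounds and do not give completeness.

Several devices below are borrowed. Coding by small markers that accumulate on a fixed set goes back to [8], and coding by dense sums of linear orders to [6]. Our limit sets resemble the hairy arcs of [1], whose endpoint spaces were studied in [10]. The new step is Theorem 2. It lifts every homeomorphism of the Hilbert cube to an automorphism of a linear order together with a continuous real function, and such a pair acts on the plane.

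## Preliminaries.

**Definition 1** ([16]). The *neutral section* of a point $p$ under $f$ is
$$O_f^\perp(p)=\bigcup_{n\ge0}f^{-n}(f^n(p)).$$

A conjugacy carries neutral sections onto neutral sections.

**Definition 2.** An equivalence relation $E$ is *Borel reducible* to $E'$ if some Borel map $u$ satisfies $z\,E\,z'\iff u(z)\,E'\,u(z')$. An *orbit equivalence relation* is one induced by a Borel action of a Polish group on a standard Borel space. It is *complete* if every orbit equivalence relation is Borel reducible to it.

We use four known facts.

- **Zielinski [17].** Homeomorphism of closed subsets of the Hilbert cube is Borel bireducible with the complete orbit equivalence relation.
- **Anderson [2].** A homeomorphism between two $Z$-sets of $Q$, in particular between two members of $\mathcal K$, extends to a homeomorphism of $Q$.
- **Pettis [11, 9.9 and 21.6].** A nonmeagre analytic subgroup of a Polish group is open.
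- **Back and forth.** Suppose that two countable dense linear orders without endpoints are partitioned into dense classes indexed by the same countable set. Then some order isomorphism respects the classes.

Put $G=\operatorname{Homeo}(Q)$ and $X=C(Q,\ell^2)$, with the supremum norm. The group $G$ acts continuously on the separable Banach space $X$ by the linear isometries $gx=x\circ g^{-1}$. Fix a countable dense subgroup $G_0\subset G$ and a countable dense $G_0$-invariant $\mathbb Q$-linear subspace $D\subset X$.

The embeddings form a dense $G_\delta$ subset of $X$. Indeed, having all fibres of diameter less than $1/n$ is an open condition. For density, approximate a given map by one with values in a finite-dimensional subspace, and add a small embedding into the orthogonal complement.

## Construction of an ordered set.

**Definition 3.** A *word* is a countable linearly ordered set whose elements, called *letters*, have a colour $j(m)\in\{1,2,\dots\}$ and a label
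$$\lambda(m)=(x(m),a(m))\in X\times\mathbb R.$$
We call $x(m)$ the *position* and $a(m)$ the *height*. The sign $\cong$ denotes an order isomorphism preserving colours and labels. Sums of words are ordered sums.

A *path* is a continuous piecewise affine map $\gamma:[u,v]\to X$ with rational $u<v$, rational break points and vertices in $D$. There are countably many paths. We write $\bar\gamma$ for the reversed path, and use juxtaposition for concatenation.

We define words $B(x,a)$, for $x\in D$ and $a\in\mathbb R$, recursively. For a path $\gamma$ and a continuous real function $\alpha$ on its domain, put
$$W(\gamma,\alpha)=\sum_{s\in[u,v]\cap\mathbb Q}B(\gamma(s),\alpha(s)),\qquad W_{x,a}(\gamma)=W(\gamma,\;a+\|\gamma-x\|).$$
The *pieces* at $(x,a)$ are of the following types:

- $W_{x,a}(\gamma)$, for each loop $\gamma$ based at $x$;
- $W_{x,a}(\gamma_x)+\{m\}+W_{x,a}(\bar\gamma_x)$, for each colour $j$. Here $\gamma_x(s)=(1-s)x$ on $[0,1]$, and the *central letter* $m$ has colour $j$ and label $(x,a)$.

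For each $x$, assign a type to every $q\in\mathbb Q$, independently of $a$, so that every type occurs densely. Let $P_q$ be the piece of that type, and set
$$B(x,a)=\sum_{q\in\mathbb Q}P_q.$$

The recursion means that a letter is a finite address. One chooses a piece, then a summand $B$ of that piece, then a piece of that summand, and so on, and stops at a central letter. Addresses are ordered lexicographically. Note that $B(x,a)$ is $B(x,0)$ with all heights raised by $a$.

Let $M=B(0,0)$. The copies of the words $B(x,a)$ that occur in this recursion, including $M$, are the *blocks*. The *label* $(x_B,a_B)$ of a block $B$ is the corresponding pair $(x,a)$. Blocks and pieces are convex subsets of $M$ and form a tree under inclusion. Blocks are nonempty and have no first or last letter.

The order $M$ is dense. To see this, take the smallest block or piece containing two given letters. If it is a block, a whole piece lies between them. If it is a piece, one of the letters lies in a block that misses the other, and this block has no extreme letter.

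We may therefore identify $M$, as an ordered set, with the set of bounded gaps of a Cantor set $K\subset(0,1)$. The *hull* of a convex subset of $M$ is the smallest open interval containing its gaps. Disjoint convex sets have disjoint hulls.

**Lemma 1.** *Let $B$ be a block.*

(a) *Every letter or block in $B$ has a label $(x,a)$ with $\|x-x_B\|\le a-a_B$.*

(b) *For each $x\in D$, the block $B$ contains a block with label $(x,\,a_B+\|x-x_B\|)$. Between two suitable letters of $B$ there are infinitely many letters of each colour with label $(x_B,a_B)$.*

(c) *If distinct gaps $m_k$ converge to $\xi\in K$, there are blocks $B_k$ with labels $\lambda(m_k)$ whose hulls converge to $\xi$.*

*Proof.* Part (a) follows from the triangle inequality along an address, and (b) from the list of pieces.

For (c), we show that only finitely many blocks and pieces have hulls longer than a given $\varepsilon>0$. They form a finitely branching subtree. Along an infinite branch, the closed hulls would intersect in a nondegenerate interval with endpoints in $K$. A gap in that interval would belong to every member of the branch, although its address is finite. By König's lemma the subtree is finite.

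The pieces with central letters $m_k$ are distinct, so their hulls converge to $\xi$. Take for $B_k$ the first block of the $k$-th piece. ∎

## Lifting of homeomorphisms of the Hilbert cube.

Let $\operatorname{Aut}M$ be the group of colour-preserving order automorphisms of $M$. It is Polish for pointwise convergence on the discrete set $M$.

Let $A$ be the space of continuous real functions on $[0,1]$ that are constant on each gap and vanish outside the hull of $M$. We also regard them as functions on $M$. A function on $M$ *tends to zero* if, for each $\varepsilon>0$, its norm exceeds $\varepsilon$ at only finitely many letters.

**Theorem 2.** *For every $g\in G$ there are $\pi\in\operatorname{Aut}M$ and $h\in A$ such that*
$$x(\pi m)-gx(m)\to0,\qquad a(\pi m)-a(m)-h(m)\to0.\tag{1}$$

We first lift small elements of $G_0$ to small transformations of $M$. A category argument then gives the whole group.

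To *insert* a loop $\delta$ into $(\gamma,\alpha)$ at a rational parameter $s$, where $\delta$ is based at $\gamma(s)$, means to traverse $\delta$ at that moment with height function $\alpha(s)+\|\delta-\gamma(s)\|$. The resulting height function is again continuous.

**Lemma 2.**

(a) *Inserting a loop does not change the isomorphism type of $W(\gamma,\alpha)$.*

(b) *For $g\in G_0$ there are order isomorphisms $B(x,a)\to B(gx,a)$ and $W(\gamma,\alpha)\to W(g\gamma,\alpha)$ that preserve colours and heights and apply $g$ to positions.*

(c) *For every finite $F\subset M$ there is a decomposition*
$$M=W_0+\{m_1\}+W_1+\dots+\{m_n\}+W_n\tag{2}$$
*in which $F\subset\{m_1,\dots,m_n\}$ and each $W_i$ is isomorphic to some $W(\gamma,\alpha)$ with $\gamma$ a loop based at $0$.*

*Proof.* Write $B=B(x,a)$. Back and forth on the index set $\mathbb Q$ gives
$$B+B\cong B,\qquad B\cong B+P_q+B\quad(q\in\mathbb Q).\tag{3}$$
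These isomorphisms only re-index pieces. Every piece begins and ends with a copy of $B$, and these copies absorb the outer summands. Hence $B\cong P_q$. Applying this to the summand of $W(\gamma,\alpha)$ at $s$ proves (a).

The linear isometry $g$ preserves $D$ and gives a bijection from the types of pieces at $x$ to those at $gx$. By back and forth, an order automorphism of $\mathbb Q$ realizes this bijection. Applying these automorphisms at every level of an address proves (b).

For (c), start from $M\cong W(\gamma,0)$, with $\gamma$ a constant loop at $0$. Suppose that a decomposition (2) is given and that a letter $m$ lies in $W_i$. Then $m$ has an address in some summand $B(\gamma(s),\alpha(s))$, beginning with a piece $P_q$. Replace that summand by $P_q$, using (3).

If $P_q$ has no central letter, this inserts a loop. If it has one, its path passes through $0$ at that letter, so $W_i$ splits into two words of the required form, separated by the letter. In either case, $m$ has become a separating letter or its address in the new summand is shorter. Finitely many such steps expose $m$. Treat the letters of $F$ in turn. ∎

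**Lemma 3.** *Let $F\subset M$ be finite and $\varepsilon>0$. There is a neighbourhood $V$ of the identity in $G$ such that every $g\in V\cap G_0$ admits $\pi\in\operatorname{Aut}M$ with these properties:*

- *$\pi$ fixes $F$ pointwise;*
- *$x\circ\pi-gx$ has finite support and norm at most $\varepsilon$;*
- *$a\circ\pi-a$ belongs to $A$ and has norm at most $4\varepsilon$.*

*Proof.* Take a decomposition (2). Choose $V$ so that its elements move the points $x(m_i)$, and all points of the finitely many loops, by less than $\varepsilon$. Let $g\in V\cap G_0$. We let $\pi$ fix every $m_i$ and define it separately on each intervening word $W(\gamma,\alpha)$.

Choose a rational subdivision $s_0<\dots<s_N$ of the domain of $\gamma$ such that $\gamma$ and $\alpha$ oscillate by less than $\varepsilon$ on each interval. Let $\gamma_i$ and $\gamma_i'$ be the restrictions of $\gamma$ and $g\gamma$ to $[s_{i-1},s_i]$. Let $e_i$ be the straight path from $\gamma(s_i)$ to $g\gamma(s_i)$. Since $g0=0$, the paths $e_0$ and $e_N$ are constant. Consider the path
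$$\zeta=\prod_{i=1}^N\gamma_i\,\bar\gamma_i\,e_{i-1}\,\gamma_i'\,\bar e_i .$$
It can be obtained in two ways.

- From $\gamma$: insert $\bar\gamma_ie_{i-1}\gamma_i'\bar e_i$ at $s_i$, for $1\le i\le N$.
- From $g\gamma$: insert $\gamma_1\bar\gamma_1e_0$ at $s_0$, insert $\bar e_i\gamma_{i+1}\bar\gamma_{i+1}e_i$ at $s_i$ for $0<i<N$, and insert $\bar e_N$ at $s_N$.

By Lemma 2(a),
$$W(\gamma,\alpha)\cong W(\zeta,\alpha_1),\qquad W(g\gamma,\alpha)\cong W(\zeta,\alpha_2),$$
where $\alpha_1$ and $\alpha_2$ are continuous and agree at both ends. Each inserted loop stays within $2\varepsilon$ of its base point. On the $i$-th factor of $\zeta$, both functions therefore take values in $[\alpha(s_i)-\varepsilon,\,\alpha(s_i)+3\varepsilon]$. Hence $|\alpha_1-\alpha_2|\le4\varepsilon$.

Define $\pi$ as the composition
$$W(\gamma,\alpha)\to W(g\gamma,\alpha)\cong W(\zeta,\alpha_2)\to W(\zeta,\alpha_1)\cong W(\gamma,\alpha).$$
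The first arrow comes from Lemma 2(b), and the second is the identity on addresses. Then
$$x(\pi m)=gx(m),\qquad a(\pi m)-a(m)=(\alpha_1-\alpha_2)(s(m)),$$
where $s(m)$ indexes the summand of $W(\zeta,\alpha_2)$ through which $m$ passes.

The function $s$ is monotone, and its range is dense in the domain of $\zeta$. It therefore extends continuously to the closed hull of the word. So does $a\circ\pi-a$, and this extension vanishes at both ends. These functions, extended by zero over the gaps $m_i$, form an element of $A$. ∎

*Proof of Theorem 2.* Let $E$ be the space of maps $M\to X\times\mathbb R$ of the form $(0,h)+e$, where $h\in A$ and $e\to0$. Every value of $h$ is a limit of its values along distinct gaps, so $\|(0,h)+e\|\ge\|h\|$. Thus $E$ is a separable Banach space in the supremum norm.

The group $\Pi=\operatorname{Aut}M\times G$ acts on maps $\mu:M\to X\times\mathbb R$ by $(\pi,g)\mu=g\mu\pi^{-1}$, where $g$ acts trivially on $\mathbb R$. Its action on $E$ is isometric and continuous. Continuity is clear for functions tending to zero. For $h\in A$, choose finitely many letters that cut $M$ into intervals on which $h$ has small oscillation; any $\pi$ fixing those letters changes $h$ little.

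Put
$$\Gamma=\{p\in\Pi:\ p\lambda-\lambda\in E\}.$$
A pair $(\pi,g)$ lies in $\Gamma$ exactly when (1) holds for some $h\in A$. The map $p\mapsto(p\lambda-\lambda,\,p)$ identifies $\Gamma$ with a subgroup of the Polish group $E\rtimes\Pi$. This subgroup is closed, because its defining equation can be checked one letter at a time. Give $\Gamma$ the resulting Polish topology, and let $\mathrm{pr}:\Gamma\to G$ be the projection, a continuous homomorphism.

By Lemma 3, the image of each neighbourhood of the identity in $\Gamma$ contains a set $V\cap G_0$. Hence the image of every nonempty open subset of $\Gamma$ is somewhere dense. If $\mathrm{pr}(\Gamma)$ were covered by countably many closed nowhere dense sets, Baire's theorem would give one whose preimage has interior, a contradiction.

Thus $\mathrm{pr}(\Gamma)$ is a nonmeagre analytic subgroup. By Pettis's theorem it is open, and hence closed. It contains $G_0$ by Lemma 2(b), so it equals $G$. ∎

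## Construction of the family of mappings.

Let $(Z_j,\rho_j)$, $j\ge3$, enumerate the pairs in which $\rho_j$ is a positive rational and $Z_j$ belongs to a fixed countable dense family of nonempty compact subsets of $\ell^2$. For $C\in\mathcal K$ and $x\in X$ put
$$\theta_2^C(x)=0,\qquad \theta_j^C(x)=\max\{d_H(x(C),Z_j)-\rho_j,\ 0\}\quad(j\ge3),$$
where $d_H$ is the Hausdorff distance. These functions are $1$-Lipschitz in $x$ and continuous in $C$, and
$$\theta_j^{gC}(gx)=\theta_j^C(x).\tag{4}$$
Define
$$w_C(m)=\begin{cases}\infty,&j(m)=1,\\ a(m)+\theta^C_{j(m)}(x(m)),&j(m)\ge2.\end{cases}$$
By Lemma 1(a), $w_C\ge0$.

Identify $J$ affinely with $[-2,2]$, with coordinate $y$. Let $\sigma(t)=t/(1+|t|)$, with $\sigma(\pm\infty)=\pm1$. For a gap $m$ of length $\delta_m$, the *marker* $R_m$ is the rectangle
$$R_m=(\text{closed middle third of }m)\times I_m,\qquad I_m=[\sigma(w_C(m))-\delta_m,\ \sigma(w_C(m))+\delta_m].$$
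The markers are disjoint and lie in a compact subset of $(0,1)\times\operatorname{int}J$.

Give $R_m$ affine coordinates $(s,v)\in[0,j(m)]\times[-1,1]$, increasing with $r$ and $y$. Its *cells* are the $j(m)$ open rectangles $(i,i+1)\times(-1,1)$.

Fix a smooth $1$-periodic function $\omega\ge0$ that vanishes exactly at the integers and is flat there. Fix a smooth function $\beta$ that is positive on $(-1,1)$ and zero elsewhere. Let $V_m$ be the vector field $\beta(v)\omega(s)\partial_s$ on $R_m$, extended by zero. It is smooth, and changing $C$ only translates it, continuously in $C$.

Choose numbers $\varepsilon_m>0$, independent of $C$, such that $\sum\varepsilon_m\|V_m\|_{C^n}<\infty$ for every $n$. Extend $\sum\varepsilon_mV_m$ to the cylinder, periodically in $r$ and by zero for $\varphi\notin J$. Let $k_C$ be its time-one map, and put
$$f_C=\Phi\circ k_C .$$
The map $C\mapsto f_C$ is continuous. It takes values in $\mathcal V$ once all $\varepsilon_m$ are multiplied by a small constant.

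Each $f_C$ is a $d$-fold covering of the cylinder. It maps $[n,n+1]\times\mathbb T$ onto $[n+1,n+2]\times\mathbb T$ and increases $r$ by at least $1$. It therefore extends to a north–south inner mapping with sink $+\infty$ and source $-\infty$.

In Theorem 1, the implication $2\Rightarrow3$ is immediate. The next two sections prove $1\Rightarrow2$ and $3\Rightarrow1$. Primes will denote objects built from $C'$.

## Construction of a conjugacy.

Suppose that $C$ and $C'$ are homeomorphic. By Anderson's theorem, $C'=gC$ for some $g\in G$. Take $\pi$ and $h$ from Theorem 2. By (1), (4) and the Lipschitz property,
$$w_{C'}(\pi m)-w_C(m)-h(m)\to0\qquad(j(m)\ge2).\tag{5}$$
We construct a homeomorphism $(r,y)\mapsto(\eta(r),u_r(y))$ of $[0,1]\times J$ that conjugates $k_C$ to $k_{C'}$.

*The first coordinate.* On a cell, $\vartheta=\int_{i+1/2}^s ds/\omega$ ranges over $\mathbb R$, and $k_C$ acts by $\vartheta\mapsto\vartheta+\varepsilon_m\beta(v)$. Map the middle third of $m$ onto that of $\pi m$, cell by cell, by
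$$\vartheta\mapsto(\varepsilon_{\pi m}/\varepsilon_m)\,\vartheta.$$
This is possible because $\pi$ preserves colours. Since $\pi$ preserves order, these maps extend to an increasing homeomorphism $\eta$ of $[0,1]$ that takes each gap $m$ onto $\pi m$.

*The second coordinate.* For $c\in\mathbb R$, let $\tau_c$ be the homeomorphism of $J$ that sends $\sigma(t)$ to $\sigma(t+c)$ and is the identity outside $(-1,1)$. For bounded $c$ these maps are equicontinuous. By (5), and by $\tau_c(1)=1$ for colour $1$, the diameter of $\tau_{h(m)}(I_m)\cup I'_{\pi m}$ tends to zero. Hence there are increasing homeomorphisms $u^m$ of $J$ that map $I_m$ affinely onto $I'_{\pi m}$ and satisfy
$$\|u^m-\tau_{h(m)}\|_\infty\to0.\tag{6}$$

Put $u_r=\tau_{h(r)}$ outside the gaps, and $u_r=u^m$ on the middle third of $m$. On the outer thirds, interpolate linearly between $u^m$ and $\tau_{h(m)}$. Every $u_r$ is an increasing homeomorphism of $J$, and $u_0=u_1=\mathrm{id}$. By (6), $u_r(y)$ is jointly continuous.

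The resulting homeomorphism takes $R_m$ onto $R'_{\pi m}$, preserves $v$, and conjugates $k_C$ to $k_{C'}$ there. Outside the markers both maps are the identity.

*Extension to the sphere.* Put $\eta(r+1)=\eta(r)+1$ and $u_{r+1}=u_r$. Let $\mathcal J$ be the family of components of the sets $\Psi^{-n}(J)$, $n\ge0$. Since $J$ is a component of $\Psi^{-1}(J)$, distinct members of $\mathcal J$ are disjoint closed arcs. Their lengths therefore tend to zero.

For $\varphi\in L\in\mathcal J$ with $\Psi^n(L)=J$, set
$$H(r,\varphi)=\big(\eta(r),\ (\Psi^n|_L)^{-1}u_r(\Psi^n\varphi)\big).$$
This does not depend on $n$. For all other $\varphi$, set $H(r,\varphi)=(\eta(r),\varphi)$.

The map $H$ is bijective. It is continuous because $u_r$ fixes the endpoints of $J$ and the lengths of the arcs tend to zero. It extends to a homeomorphism of $S^2$.

Over $J$, the equality $Hf_C=f_{C'}H$ follows from the conjugacy of $k_C$ and $k_{C'}$. Elsewhere both mappings equal $\Phi$, and the equality follows from the formula for $H$ and periodicity. This proves $1\Rightarrow2$.

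## Recovery of the compact space.

Let $O_C\subset\mathbb R\times\operatorname{int}J$ be the union of all cells and their integer translates. It is the set of points moved by $k_C$.

**Lemma 4.** *A conjugacy $H$ from $f_C$ to $f_{C'}$ on the cylinder preserves $\mathbb R\times\operatorname{int}J$ and maps $O_C$ onto $O_{C'}$.*

*Proof.* Write $f=f_C$ and $k=k_C$. Let $\Lambda=\mathbb T\setminus\bigcup_{L\in\mathcal J}\operatorname{int}L$, a closed, completely invariant set.

The set $\Lambda$ contains no arc. Otherwise the iterates of that arc would avoid $\operatorname{int}J$ and have nondecreasing bounded lengths. A limit of these iterates would be a nondegenerate arc outside $\operatorname{int}J$ whose length is preserved by $\Psi$, contrary to $\Psi'>1$.

Consequently, an open arc $U$ meeting $\Lambda$ contains an endpoint of some $L\in\mathcal J$. An iterate of $U$ is then a neighbourhood of an endpoint of $J$. Under the lift of $\Psi$ that fixes a lift of $J$, all points outside that lift tend to $\pm\infty$. Thus $\Psi^n|_U$ covers the circle at least twice for large $n$.

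On $\mathbb R\times\Lambda$ we have $f=\Phi$. It follows that, for $\varphi\in\Lambda$, the neutral section of $(r,\varphi)$ is dense in $\{r\}\times\Lambda$ and has no isolated points. On the other hand, all iterates of $f$ are injective on $\mathbb R\times L$ for $L\in\mathcal J$. A point over $\operatorname{int}L$ is therefore isolated in its neutral section.

Hence $H$ preserves $\mathbb R\times\Lambda$, and
$$H(\{r\}\times\Lambda)=\{\eta(r)\}\times\Lambda$$
for some homeomorphism $\eta$ of $\mathbb R$. The strip $\mathbb R\times\operatorname{int}J$ is the only invariant component of the complement, so $H$ preserves it.

For $p$ in this strip, put $\varrho(p)=\lim_n r(k^np)$. On a cell, $\varrho$ is the $r$-coordinate of the right edge. Outside $O_C$, it equals $r$.

The neutral section of $p$ has exactly one point over each $L\in\mathcal J$. If $n$ is least with $\Psi^n(L)=J$, this point has first coordinate $r(k^np)$. Only finitely many arcs correspond to each $n$. The accumulation set of $O_f^\perp(p)$ is therefore a nonempty subset of $\{\varrho(p)\}\times\Lambda$. This gives
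$$\varrho'\circ H=\eta\circ\varrho.$$

It remains to see that $O_C$ is exactly the set where $\varrho$ is locally constant. The function $\varrho$ jumps across a common edge of two cells. Any other point $p\notin O_C$ is a limit of points outside $O_C$ whose first coordinates differ from $r(p)$. This is clear when $r(p)\notin K+\mathbb Z$, and otherwise it follows because $K$ is perfect. ∎

**Lemma 5.** *If a homeomorphism $H$ of $\mathbb R\times\operatorname{int}J$ maps $O_C$ onto $O_{C'}$, then $C$ and $C'$ are homeomorphic.*

*Proof.* The components of the interior of $\overline{O_C}$ are the interiors of the markers and their translates. The colour of a marker is its number of cells. So $H$ takes markers to markers of the same colour.

Identify $[0,\infty]$ with $[0,1]\subset J$ by $\sigma$. Let $Y_j(C)\subset K\times[0,\infty]$ be the set of limits of $(m,w_C(m))$ along distinct letters of colour $j$. It is the accumulation set of the markers of that colour. Hence
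$$H(Y_j(C)+\mathbb Z)=Y_j(C')+\mathbb Z\qquad(j\ge1).\tag{7}$$

*Tips.* The sets $Y_1$ and $Y_2$ do not depend on $C$. By Lemma 1(b,c), $Y_1=K\times\{\infty\}$, and each fibre of $Y_2$ over $K$ has the form $[\ell(\xi),\infty]$. These fibres are the components of $Y_2$. Let
$$\mathcal T=\{(\xi,\ell(\xi)):\ \ell(\xi)<\infty\}$$
be the set of *tips*. Tips are the endpoints of components of $Y_2$ that do not lie in $Y_1$. Thus $H$ restricts to a homeomorphism of $\mathcal T+\mathbb Z$.

The complement of $\mathcal T$ in $Y_2$ is the union of the closed sets $\{(\xi,t)\in Y_2:(\xi,t-1/n)\in Y_2\}$. Hence $\mathcal T$ is a Polish space.

*Open sets of tips.* Let $B$ be a block, and let $\xi$ lie in its hull. Distinct gaps converging to $\xi$ eventually belong to $B$. Lemma 1(a) and the Lipschitz property give
$$(\xi,t)\in Y_j(C),\ j\ge2\quad\Longrightarrow\quad t\ge a_B+\theta_j^C(x_B).\tag{8}$$
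For $\delta>0$, let $U(B,\delta)$ be the set of tips $(\xi,t)$ with $\xi$ in the hull of $B$ and $t<a_B+\delta$. It is open in $\mathcal T$. It is nonempty, because Lemma 1(b) gives a point $(\xi,a_B)\in Y_2$ over the hull, and this point is a tip by (8).

Every neighbourhood of a tip contains some $U(B,\delta)$. Indeed, approach the tip by letters $m_k$ of colour $2$ and take the blocks $B_k$ of Lemma 1(c). By (8), the sets $U(B_k,1/k)$ converge to the tip.

*Generic tips.* Write the set of embeddings in $X$ as $\bigcap_nX_n$, with each $X_n$ open and dense. Let $\mathcal U_n$ be the union of those $U(B,\delta)$ for which $\delta<1/n$ and the closed $\delta$-ball about $x_B$ lies in $X_n$.

The open set $\mathcal U_n$ is dense in $\mathcal T$. Given $U(B,\delta)$, choose $x'\in D\cap X_n$ with $\|x'-x_B\|<\delta/2$, and a block $B'\subset B$ with label $(x',\,a_B+\|x'-x_B\|)$. For small $\delta'$ we have $U(B',\delta')\subset U(B,\delta)\cap\mathcal U_n$. Hence $\mathcal T_*=\bigcap_n\mathcal U_n$ is comeagre in $\mathcal T$.

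Let $p=(\xi,t)\in\mathcal T_*$, and choose sets $U(B_n,\delta_n)\ni p$ as in the definition of $\mathcal U_n$. The blocks $B_n$ are pairwise nested, since their hulls share a point. Their labels $(x_n,a_n)$ satisfy
$$0\le t-a_n<\delta_n,\qquad\|x_n-x_k\|\le|a_n-a_k|.$$
Thus $x_n$ converges to some $x_p\in X$, and $\|x_p-x_n\|\le t-a_n<\delta_n$. In particular, $x_p$ is an embedding.

We claim that for every $C$ and every $j\ge3$,
$$d_H(x_p(C),Z_j)<\rho_j\ \Longrightarrow\ p\in Y_j(C)\ \Longrightarrow\ d_H(x_p(C),Z_j)\le\rho_j.\tag{9}$$
The second implication follows from (8), applied to $B_n$ as $n\to\infty$.

For the first, approach $p$ by letters $m_k$ of colour $2$. For each $n$ they eventually lie in $B_n$, so Lemma 1(a) gives $\limsup_k\|x(m_k)-x_n\|\le t-a_n$. Hence $x(m_k)\to x_p$, and $\theta_j^C(x(m_k))=0$ for large $k$. By Lemma 1(b,c), there are distinct letters of colour $j$ that have the labels $\lambda(m_k)$ and converge to $\xi$. Along them $w_C\to t$. This proves (9).

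*Conclusion.* By Baire's theorem, some point of $\mathcal T_*+\mathbb Z$ is mapped by $H$ into $\mathcal T_*+\mathbb Z$. Let $p,p'\in\mathcal T_*$ be the corresponding tips. By (7) and (9),
$$d_H(x_p(C),Z_j)<\rho_j\quad\Longrightarrow\quad d_H(x_{p'}(C'),Z_j)\le\rho_j$$
for every $j\ge3$. Therefore $x_p(C)=x_{p'}(C')$. Both maps are embeddings, so $C$ and $C'$ are homeomorphic. ∎

Lemmas 4 and 5 give $3\Rightarrow1$, which completes the proof of Theorem 1.

## Two further consequences.

The construction also gives two statements outside the theory of inner mappings. I know of no earlier proofs of them, but make no claim of priority.

**Corollary 2.** *On every closed smooth surface, topological conjugacy of $C^\infty$ diffeomorphisms is Borel bireducible with the complete orbit equivalence relation.*

*Proof.* Embed $[0,1]\times[-3,3]$ smoothly in the surface, and extend one period of $k_C$ by the identity. The conjugacy $(\eta(r),u_r(y))$ extends to the surface: on $2\le|y|\le3$, interpolate linearly between $\eta$ and the identity.

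Conversely, a conjugacy matches the sets of non-fixed points. The proof of Lemma 5 then applies with a single period. The upper bound holds because conjugacy is induced by the homeomorphism group of the surface. ∎

Kechris asked whether the next statement is true. Gao and Pestov [7] proved it for abelian groups, also by way of $\ell^1$.

**Corollary 3.** *Every Polish group is a topological quotient of a closed subgroup of the unitary group $U(\ell^2)$ with the strong operator topology.*

*Proof.* Every Polish group is a closed subgroup of $G$ by [15], so it suffices to treat $G$. Let $\Gamma'$ be the image of $\Gamma$ in $(A+c_0(M))\rtimes\operatorname{Aut}M$ under
$$(\pi,g)\mapsto(a\circ\pi^{-1}-a,\ \pi).$$

Given $x\in D$, take a block $B$ with $x_B=x$ and two of its letters as in Lemma 1(b). Suppose that $(\pi,g)\in\Gamma$, that $\pi$ fixes these two letters, and that $\|a\circ\pi-a\|<\delta$. For the infinitely many letters $m$ between them with label $(x,a_B)$, we have $\pi m\in B$, so Lemma 1(a) gives $\|x(\pi m)-x\|<\delta$. By (1), $\|gx-x\|\le\delta$.

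The topology of $G$ is that of pointwise convergence on $D$. Hence $\mathrm{pr}$ factors through a continuous surjective homomorphism $\Gamma'\to G$. It extends to the closure of $\Gamma'$, because $G$ is complete in its two-sided uniformity.

Let $\mathcal B$ be the countable Boolean algebra of subsets of $M$ generated by the sets $\{m'<m\}$ and $\{m\}$, $m\in M$. The uniform closure $E_1$ of the $\mathcal B$-step functions contains $A+c_0(M)$. The equivariant map
$$\ell^1(\mathcal B)\to E_1,\qquad(c_U)\mapsto\sum c_U1_U,$$
is onto. Indeed, each element of the unit ball of $E_1$ lies within $2/3$ of some $\frac12(1_U-1_{M\setminus U})$, and this approximation can be iterated. Taking the preimage of $\overline{\Gamma'}$ and using the open mapping theorem, we find that $G$ is a quotient of a closed subgroup of $\ell^1(\mathcal B)\rtimes\operatorname{Aut}M$.

This last group acts on $\ell^1(\mathcal B)$ by affine isometries, and its topology is that of pointwise convergence. The invariant kernel $\exp(-\|u-v\|_1)$ is positive definite [14]. The associated unitary representation acts on a separable Hilbert space and is a topological embedding. Its image is Polish, and therefore closed. ∎
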